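\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Distributed Linear Quadratic Tracking Control by Static Feedback:\\ The Exact Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well the distributed linear quadratic tracking problem of \cite{JTC19} can be solved in polynomial time. A network of $N\geq 2$ identical followers is fixed, the agent model and the weights are the input, and the worst-case cost over a ball of initial errors is to be minimized by a static diffusive control law. Let $\lambda_1$ and $\lambda_N$ be the extreme eigenvalues of the grounded Laplacian. The known design by one Riccati inequality comes within every factor larger than
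$\theta=(\lambda_1+\lambda_N)^2/(4\lambda_1\lambda_N)$
of the optimum. We prove that, on every connected undirected network, it is strongly NP-hard to guarantee any factor smaller than $\theta$, even for single-input agents with one unstable eigenvalue. Unless $\mathrm{P}=\mathrm{NP}$, the Riccati design therefore has the best worst-case ratio of all polynomial-time methods. The result extends to every linear information structure that contains a Hurwitz matrix, which covers link-dependent gains and multi-hop laws. In each case the threshold equals the ratio of the structured to the centralized optimal cost for the scalar agent $\dot\xi=\xi+u$ with a pure input cost.
\end{abstract}

\section{Introduction}
A basic task in the control of multi-agent systems is to make a group of followers track a leader while each follower uses only relative information from its neighbors. Tracking can be achieved with a gain obtained from a Riccati equation (\citealp{ZLD11}). Minimizing a global linear quadratic (LQ) cost over such distributed control laws is a different matter, because the problem is not convex.

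For this reason most of the literature treats special cases or settles for less than optimality. In \cite{CR10}, optimal gains were found for single integrators. In \cite{ML14}, the cost was chosen so that a distributed law becomes optimal. Suboptimal designs for general agents were given in \cite{BK08} and \cite{Ng15}, and in \cite{ZH16} the control energy of a Riccati-based law was bounded in terms of the Laplacian eigenvalue ratio. The work closest to ours is the suboptimality approach of \cite{JTC20} for leaderless networks and of \cite{JTC19} for leader-follower networks. There, one Riccati inequality gives a sufficient condition for the cost to stay below a prescribed tolerance. These papers motivate their approach by the apparent difficulty of the optimal problem. They leave open whether that problem is really intractable, and how much a better design method could gain.

Hardness results are available for other feedback problems. \cite{BT97} proved NP-hardness of several constrained and decentralized stabilization problems. Recently, unconstrained static output feedback stabilization was shown to be NP-hard by \cite{Lo26} and \cite{ACNT26}, see also \cite{BS26} and \cite{Li26}. In all these results it is already hard to find a stabilizing gain. They do not answer the questions above. In distributed LQ tracking the agents are decoupled, full relative states are measured, the local gain is unconstrained, and stabilizing gains are easy to compute.

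In the present paper we answer both questions for static linear control laws and the worst-case cost over a ball, which is the setting of \cite{JTC19}. The network is fixed and the dimension of the agents is part of the input. For every connected undirected network with at least two followers, the Kantorovich constant
\begin{equation}\label{kant}
\theta=\frac{(\lambda_1+\lambda_N)^2}{4\lambda_1\lambda_N}
\end{equation}
of the grounded Laplacian is the exact threshold of approximation. With positive definite weights, the Riccati design achieves every factor above $\theta$ in polynomial time, and every factor below $\theta$ is strongly NP-hard. In fact, it is NP-hard to distinguish agents for which a diffusive law nearly matches the centralized optimum from agents for which every diffusive law loses nearly the factor $\theta$. We prove the same statement, with the appropriate constant, for general linear information structures. The upper bound is a short extension of the argument in \cite{JTC19}. The main contribution is the matching lower bound, which rests on the hardness of approximate graph coloring (\citealp{WZ20}).

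The paper is organized as follows. Section \ref{sec_prelim} collects the facts that we use, and Section \ref{sec_problem} states the problem. Section \ref{sec_upper} proves the upper bound. Section \ref{sec_lower} contains the reduction and the main theorem. An example is discussed in Section \ref{sec_example}, and conclusions are drawn in Section \ref{sec_conclusion}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $\mathbf e_v$ for the $v$th standard basis vector, and $\ii$ for the imaginary unit. For a signal $f$ on $[0,\infty)$, the $L_2$ norm is $\|f\|_2$, the supremum norm is $\|f\|_\infty$, and the Laplace transform is $\hat f$. For a function $X$ on the imaginary axis we put $\|X\|_2^2=\frac1{2\pi}\int_\R\|X(\ii\omega)\|^2d\omega$, so that $\|\hat f\|_2=\|f\|_2$.

\section{Preliminaries}\label{sec_prelim}
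\subsection{Graph Theory}
Let $L$ be the Laplacian of a connected simple undirected graph on $N$ nodes with adjacency matrix $[a_{ij}]$. Let $G=\operatorname{diag}(g_1,\dots,g_N)\neq0$ with all $g_i\geq0$. The grounded Laplacian $\Gamma=L+G$ is then positive definite (\citealp{HHG06}). We denote its eigenvalues by $\lambda_1\leq\dots\leq\lambda_N$. If $N\geq2$, then $\Gamma$ is not diagonal, and so $\lambda_1<\lambda_N$.

A graph is $k$-colorable if its vertices can be labeled by $1,\dots,k$ so that adjacent vertices have different labels. We will use the following result.

\begin{thm}[{\citealp[Theorem 2.6]{WZ20}}]\label{thm_color}
For every fixed $k\geq4$, it is NP-hard to distinguish $k$-colorable graphs from graphs that are not $\big(\binom{k}{\lfloor k/2\rfloor}-1\big)$-colorable.
\end{thm}

\subsection{Quadratic Performance and Signal Norms}
Let $\bar Q\geq0$. If some $\bar P>0$ satisfies
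\begin{equation}\label{lyap}
\bar A^\top\bar P+\bar P\bar A+\bar Q<0,
\end{equation}
then $\bar A$ is Hurwitz, and $\int_0^\infty x^\top\bar Qx\,dt\leq x(0)^\top\bar Px(0)$ along $\dot x=\bar Ax$.

If $f,\dot f\in L_2$ and $\re s>0$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{signal}
\|f\|_\infty^2\leq2\|f\|_2\|\dot f\|_2,\qquad \|\hat f(s)\|\leq\frac{\|f\|_2}{\sqrt{2\re s}}.
\end{equation}
Finally, let $\xi,u\in L_2$ be vector signals with $\dot\xi=\xi+u$ and $\xi(0)=\xi_0$. Since $2\int_0^\infty\xi^\top\dot\xi\,dt=-\|\xi_0\|^2$, we have
\begin{equation}\label{energy}
\|u\|_2^2=\|\dot\xi\|_2^2+\|\xi\|_2^2+\|\xi_0\|^2=\|u+2\xi\|_2^2+2\|\xi_0\|^2.
\end{equation}

\section{Problem Formulation}\label{sec_problem}
We fix a network as in Section \ref{sec_prelim}, with rational $g_i$. The leader and the followers obey
\[
\dot x_r=Ax_r,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,
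\]
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $(A,B)$ is stabilizable. Stack the errors $e_i=x_i-x_r$ into $e$ and the inputs into $u$. The error system and the cost of \cite{JTC19} are
\[
\dot e=(I_N\otimes A)e+(I_N\otimes B)u,\qquad
J=\int_0^\infty e^\top(\Gamma\otimes Q)e+u^\top(I_N\otimes R)u\ dt,
\]
with $Q\geq0$ and $R>0$. The diffusive control law studied there is
\begin{equation}\label{diffusive}
u_i=K\sum_{j=1}^Na_{ij}(x_i-x_j)+Kg_i(x_i-x_r),\qquad\text{that is,}\qquad u=(\Gamma\otimes K)e.
\end{equation}
We treat it as one member of a larger family.

\begin{defn}
An \emph{information structure} is a subspace $\cS\subseteq\R^{N\times N}$ that is spanned by rational matrices and contains a Hurwitz matrix. A gain $F$ is \emph{admissible} if $F=\sum_lS_l\otimes K_l$ with $S_l\in\cS$ and $K_l\in\R^{m\times n}$.
\end{defn}

Without a Hurwitz matrix in $\cS$, not even single integrators could be stabilized. The following three structures contain $-\Gamma$.
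\begin{enumerate}[(i)]
\item $\cS_1=\operatorname{span}\{\Gamma\}$ gives the laws \eqref{diffusive}.
\item $\cS_d=\operatorname{span}\{\Gamma,\dots,\Gamma^d\}$ gives $d$-hop laws with one gain for each power of $\Gamma$.
\item $\cS_{\rm link}$ is the structure of the laws $u_i=\sum_ja_{ij}K_{ij}(x_i-x_j)+g_iK_i(x_i-x_r)$, where all $K_{ij}$ and $K_i$ are chosen independently.
\end{enumerate}

If $u=Fe$ stabilizes the error system, let $\gamma(F)$ be the maximum of $J$ over $\|e(0)\|\leq1$. Otherwise let $\gamma(F)=\infty$. Denote by $\gamma_\cS$ the infimum of $\gamma(F)$ over the admissible gains, and by $\gamma_{\rm c}$ the centralized infimum over all gains. In this notation, the problem of \cite{JTC19} with radius $r_0$ and tolerance $\gamma_0$ is to find $K$ such that
\begin{equation}\label{decision}
r_0^2\,\gamma(\Gamma\otimes K)<\gamma_0 .
\end{equation}

For $c\geq1$, a \emph{$c$-approximate design} is an algorithm that receives rational matrices $A,B,Q,R$, with $(A,B)$ stabilizable and $Q,R>0$, and returns a rational admissible $F$ with $\gamma(F)\leq c\,\gamma_\cS$. Running time is measured in the Turing model.

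\begin{prob}\label{prob}
Given the network and the structure $\cS$, find the infimum of all $c$ for which a polynomial-time $c$-approximate design exists.
\end{prob}

The answer will be expressed through the scalar agent $A=B=R=1$, $Q=0$. For this agent an admissible law is $u=S\xi$ with $S\in\cS$. If $I+S$ is Hurwitz, its cost is $2\xi_0^\top Y_S\xi_0$, where
\begin{equation}\label{YS}
(I+S)^\top Y_S+Y_S(I+S)+\tfrac12S^\top S=0.
\end{equation}
By \eqref{energy}, $Y_S\geq I$ and $\gamma_{\rm c}=2$. The ratio $\gamma_\cS/\gamma_{\rm c}$ for the scalar agent is therefore
\[
\theta=\theta(\cS):=\inf\{\|Y_S\|\mid S\in\cS,\ I+S\text{ Hurwitz}\}\in[1,\infty).
\]

\section{Suboptimal Control Design within the Factor $\theta$}\label{sec_upper}
In this section we compute $\theta$ and show that no agent loses more from the information structure than the scalar one.

\begin{lem}\label{lem_theta}
\begin{enumerate}[(a)]
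\item We have $\theta(\cS)=1$ if and only if $I\in\cS$.
\item If all matrices in $\cS$ are symmetric, then $\theta(\cS)=\big(1-\min_{S\in\cS}\|I+S\|^2\big)^{-1}$. In particular, $\theta(\cS_1)$ is the number \eqref{kant}.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $S=-2I$ we have $Y_S=I$. Conversely, \eqref{YS} can be written as
$(S+2Y_S)^\top(S+2Y_S)=4Y_S(Y_S-I)$.
If $\|Y_S\|\to1$ along a sequence in $\cS$, then $Y_S\to I$, and hence $S\to-2I$. As $\cS$ is closed, $I\in\cS$.

(b) A symmetric $S$ for which $I+S$ is Hurwitz, or $\|I+S\|<1$, is negative definite. Fix a negative definite $S\in\cS$, and let $a_1\leq\dots\leq a_N$ be the eigenvalues of $-S$. For $ta_1>1$, the eigenvalues of $Y_{tS}$ are
\[
\frac{(ta_i)^2}{4(ta_i-1)}=\Big(1-\Big(1-\frac2{ta_i}\Big)^2\Big)^{-1}.
\]
Both $\max_i|1-2/(ta_i)|$ and $\|I+tS\|=\max_i|1-ta_i|$ have the minimum $(a_N-a_1)/(a_N+a_1)$ over $t>0$. This number is less than $1$, so the first minimum is attained at a point with $ta_1>1$. Now take the infimum over $S$.
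\end{proof}

\begin{lem}\label{lem_design}
Let $S\in\cS$ with $I+S$ Hurwitz, and let $P>0$ satisfy
\begin{equation}\label{ric}
A^\top P+PA-PBR^{-1}B^\top P+\lambda_NQ<0.
\end{equation}
Then the admissible gain $F=\frac12S\otimes R^{-1}B^\top P$ satisfies $\gamma(F)\leq\|Y_S\|\,\|P\|$.
\end{lem}
\begin{proof}
Put $W=PBR^{-1}B^\top P$. Take $\bar P=Y_S\otimes P$, let $\bar A$ be the closed-loop matrix, and let $\bar Q=\Gamma\otimes Q+\frac14S^\top S\otimes W$ be the closed-loop weight. By \eqref{YS}, the left side of \eqref{lyap} equals
\begin{align*}
&Y_S\otimes(A^\top P+PA)+\big(\tfrac12S^\top Y_S+\tfrac12Y_SS+\tfrac14S^\top S\big)\otimes W+\Gamma\otimes Q\\
&\qquad=Y_S\otimes(A^\top P+PA-W+\lambda_NQ)+(\Gamma-\lambda_NY_S)\otimes Q.
\end{align*}
This is negative definite, because \eqref{ric} holds and $\Gamma\leq\lambda_NI\leq\lambda_NY_S$.
\end{proof}

\begin{thm}\label{thm_upper}
For all stabilizable $(A,B)$ and all $Q\geq0$, $R>0$, we have $\gamma_{\rm c}\leq\gamma_\cS\leq\theta\gamma_{\rm c}$. For every fixed $c>\theta$, Lemma \ref{lem_design} yields a polynomial-time $c$-approximate design.
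\end{thm}
\begin{proof}
For $\delta>0$, let $P_\delta>0$ be the optimal cost matrix of a single agent with weights $\lambda_NQ+\delta I$ and $R$. It satisfies \eqref{ric}. Let $F$ be any stabilizing gain, let $v$ be a unit eigenvector of $\Gamma$ for $\lambda_N$, and take $e(0)=v\otimes x_0$ with $\|x_0\|=1$. The signals $\bar e=(v^\top\otimes I)e$ and $\bar u=(v^\top\otimes I)u$ form a trajectory of a single agent starting at $x_0$. Hence
\[
x_0^\top P_\delta x_0\leq\int_0^\infty\bar e^\top(\lambda_NQ+\delta I)\bar e+\bar u^\top R\bar u\ dt\leq\gamma(F)+\delta\|e\|_2^2.
\]
It follows that $\lim_{\delta\downarrow0}\|P_\delta\|\leq\gamma_{\rm c}$, and Lemma \ref{lem_design} gives $\gamma_\cS\leq\theta\gamma_{\rm c}$. The inequality $\gamma_{\rm c}\leq\gamma_\cS$ is trivial.

Now let $Q>0$. Then we may take $\delta=0$ above, so $\|P_0\|\leq\gamma_{\rm c}$. Fix a rational $S\in\cS$ with $\|Y_S\|<c$. It suffices to find a rational solution $P>0$ of \eqref{ric} whose norm is within a prescribed constant factor, larger than $1$, of $\|P_0\|$. Replacing $\lambda_N$ by a close rational upper bound changes $P_0$ by a factor arbitrarily close to $1$, so we may treat $\lambda_N$ as rational. In terms of $X=P^{-1}$, the task is to maximize the smallest eigenvalue of $X$ subject to the convex constraint
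\[
AX+XA^\top-BR^{-1}B^\top+\lambda_NXQX<0.
\]
Let ``poly'' stand for a polynomial in the input length. The quadratic term forces $\|X\|\leq2^{\rm poly}$. Pole placement on the controllable subspace gives a stabilizing gain of polynomial length, whose Lyapunov equation shows that $P_0\leq2^{\rm poly}I$. For fixed $t\in(0,1)$, the left side of the constraint at $X=tP_0^{-1}$ is at most $-t(1-t)\lambda_NP_0^{-1}QP_0^{-1}\leq-2^{-\rm poly}I$. Thus the feasible and nearly optimal points contain a ball of radius $2^{-\rm poly}$, and the ellipsoid method (\citealp{GLS88}) finds one of them in polynomial time.
\end{proof}

\begin{rem}\label{rem_jtc}
For $\cS_1$, the factor $\theta$ is achieved by the design of \cite{JTC19} itself. With the parameter recommended there, that design takes $K=-\frac2{\lambda_1+\lambda_N}R^{-1}B^\top P$, where $P>0$ solves
\[
A^\top P+PA-\theta^{-1}PBR^{-1}B^\top P+\lambda_NQ+\delta I=0,
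\]
and it guarantees $\gamma(\Gamma\otimes K)\leq\|P\|$. This $P$ is the optimal cost matrix for the weights $\lambda_NQ+\delta I$ and $\theta R$. Therefore $P\leq\theta P_\delta$, and the limit of the guaranteed cost as $\delta\downarrow0$ is at most $\theta\gamma_{\rm c}$.
\end{rem}

\section{Hardness of Improving the Factor $\theta$}\label{sec_lower}
In Subsections \ref{sub_constr}--\ref{sub_yes} we fix a structure $\cS$ with $\theta>1$, a Hurwitz matrix $S_0\in\cS$, and a number $\alpha$ with $0<\alpha<(\theta-1)/2$.

We first explain the idea. The scalar agent loses the factor $\theta$, but one additional state can remove this loss. Suppose that each agent also has a state $h$ with $\dot h=\xi$ and $h(0)=-\xi(0)$. For large $\mu$, the law $u=\mu S_0(\xi+h)$ keeps $\xi+h$ close to zero. This enforces $\dot\xi\approx-\xi$, the centralized optimal motion, whatever the eigenvalues of $S_0$ are. It is the classical use of high gain to suppress an uncertain loop gain.

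We hide such a state inside a slow stable filter driven by $\xi$. The filter is built from a graph $\cH$, which is unrelated to the communication graph. A coloring of $\cH$ with few colors gives a linear combination of filter states that can serve as $h$. If $\cH$ needs many colors, then every linear combination carries a large free oscillation that is too expensive to cancel. A good controller must then nearly ignore the filter, and it pays the factor $\theta$. Oscillators at well separated frequencies are also used by \cite{ACNT26}, in a different construction, to place many constraints in one plant.

\subsection{Construction of the Agent}\label{sub_constr}
We begin with two constants $\mu$ and $k$. For $\mu>0$, put
\[
V=-(\mu S_0)^{-1},\qquad \Phi(s)=(I+sV)^{-1}=\big(S_0-\tfrac s\mu I\big)^{-1}S_0 .
\]
The function $\Phi$ is stable and strictly proper, and $C_0=\sup_{\re s\geq0}\|\Phi(s)\|$ does not depend on $\mu$. As $\mu\to\infty$, we have $V\to0$, and $C_1=\|\Phi/(s+1)\|_2\to1/\sqrt2$ by dominated convergence. We can therefore fix $\mu$ and an integer $k$ so large that
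\begin{gather}
3C_0\|V\|<1,\qquad \frac{2C_1+2C_0/k}{1-3C_0\|V\|}<\sqrt{2(1+\alpha)},\label{const1}\\
k\geq24\sqrt\theta,\qquad (2Nk^3)^N\leq\binom k{\lfloor k/2\rfloor}-1.\label{const2}
\end{gather}

Let $\cH$ be a simple graph with vertices $1,\dots,n_0$ and at least one edge. Enumerate by $j=1,\dots,M$ all pairs that consist of a vertex $v$ and an edge $\{v',v''\}$, not necessarily incident. Note that $n_0\leq M$. For the $j$th pair put
\[
p_j=\mathbf e_v\in\R^{n_0},\qquad q_j=\mathbf e_{v'}-\mathbf e_{v''}\in\R^{n_0}.
\]
Let $\Omega\geq M^2$ be an integer, and set
\[
\sigma=k^{-3},\qquad\omega_j=j\Omega,\qquad\beta=\Omega^{-2},\qquad\rho=k^{-2}\Omega^{-1},\qquad\eps=\Omega^{-42}.
\]
The symbols $O(\cdot)$ and $o(1)$, and the phrase ``for large $\Omega$'', refer to $\Omega\to\infty$. They are uniform over all graphs with $M^2\leq\Omega$, and may depend only on $\Gamma,\cS,S_0,\alpha,\mu,k$. We make no attempt to optimize the exponents.

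The \emph{filter} has a scalar input $w$, evolves in a time variable $\tau$, and has states $\eta\in\R^{n_0}$ and $f_j,\nu_j\in\R^2$ for $j=1,\dots,M$:
\begin{equation}\label{filter}
\begin{aligned}
\eta'&=-\eta+\sigma\mathbf e_1w+\sum_{j=1}^M(2q_jf_{j1}+p_j\nu_{j1}),\\
f_j'&=\begin{pmatrix}-1&\omega_j\\-\omega_j&-1\end{pmatrix}f_j+\begin{pmatrix}0\\1\end{pmatrix}w,\qquad
\nu_j'=\begin{pmatrix}-\beta&\omega_j\\-\omega_j&-\beta\end{pmatrix}\nu_j .
\end{aligned}
\end{equation}
We abbreviate this as $\zeta'=A_0\zeta+bw$. The matrix $A_0$ is Hurwitz. We split $\zeta=(\zeta^\eta,\zeta^{\rm o})$, where $\zeta^\eta=\eta$ and $\zeta^{\rm o}$ collects the oscillator states $f_j,\nu_j$. The transfer function from $w$ to $2f_{j1}$ is
\begin{equation}\label{psij}
\psi_j(s)=\frac{2\omega_j}{(s+1)^2+\omega_j^2}=\frac{\ii}{s+1+\ii\omega_j}-\frac{\ii}{s+1-\ii\omega_j}.
\end{equation}

The \emph{agent} is the scalar agent followed by a slowed-down copy of the filter:
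\begin{equation}\label{agent}
\dot\xi=\xi+u,\qquad\dot z=\eps A_0z+b\xi .
\end{equation}
The unit ball of initial errors depends on the choice of coordinates. We let $(A,B)$ be the system \eqref{agent} written in the coordinates $(e^\xi,e^\eta,e^{\rm o})$ defined by
\begin{equation}\label{coord}
\xi=e^\xi,\qquad z^\eta=\eps^{1/2}e^\eta-\sigma\mathbf e_1e^\xi,\qquad z^{\rm o}=\rho\,\eps^{-1/2}e^{\rm o}.
\end{equation}
We take $R=1$, and either $Q=0$ or $Q=\Omega^{-131}I$. The agent has one input and $n=1+n_0+4M$ states. It has one eigenvalue in the closed right half-plane, and $u=-2\xi$ stabilizes it.

When we consider the network, $\xi,u,z,\zeta,w$ denote the stacked vectors of all $N$ followers. For a trajectory of \eqref{agent}, the signals
$\zeta(\tau)=\eps^{1/2}z(\tau/\eps)$ and $w(\tau)=\eps^{-1/2}\xi(\tau/\eps)$
satisfy \eqref{filter}, and for every constant matrix $C$,
\begin{equation}\label{scale}
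\|w\|_2=\|\xi\|_2,\qquad\|Cz\|_2=\eps^{-1}\|C\zeta\|_2,\qquad\|z\|_\infty=\eps^{-1/2}\|\zeta\|_\infty .
\end{equation}
Moreover, $\zeta^{\rm o}(0)=\rho\,e^{\rm o}(0)$, and $\|e(0)\|\leq1$ implies $\|\zeta(0)\|\leq1$ for large $\Omega$.

\begin{lem}\label{lem_apriori}
Consider $N$ copies of \eqref{filter} with $\|\zeta(0)\|\leq1$ and $\|w\|_2^2\leq2\theta$. Then
\[
\|\zeta^{\rm o}\|_2=O(\Omega),\qquad\|\zeta\|_2=O(\Omega^2),\qquad\|\zeta'\|_2=O(\Omega^4),\qquad\|\zeta\|_\infty=O(\Omega^3).
\]
\end{lem}
\begin{proof}
In each copy, $\|f_j\|_2\leq\|f_j(0)\|+\|w\|_2$ and $\|\nu_j\|_2=\Omega\|\nu_j(0)\|/\sqrt2$. Summing the squares gives the first bound. The matrix through which $\zeta^{\rm o}$ drives $\eta$ has norm at most $3\sqrt M$, which gives the second. The third follows from $\|A_0\|+\|b\|=O(\Omega^2)$, and the fourth from \eqref{signal}.
\end{proof}

\subsection{Graphs That Need Many Colors}
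The next lemma shows that, for such graphs, no combination of filter states can be kept small by an input of bounded energy.

\begin{lem}\label{lem_mask}
Let $\Omega$ be large, and suppose that $\cH$ is not $(2Nk^3)^N$-colorable. Consider $N$ copies of \eqref{filter}. For every unit vector $\ell$ there is an initial state with $\zeta^\eta(0)=0$ and $\|\zeta^{\rm o}(0)\|=\rho$ such that
\[
\|\ell^\top\zeta\|_2\geq\Omega^{-17}\qquad\text{for all $w$ with }\|w\|_2^2\leq2\theta.
\]
\end{lem}
\begin{proof}
Split $\ell=(\ell^\eta,\ell^{\rm o})$ in the same way as $\zeta$. We distinguish two cases.

(a) Suppose that $\|\ell^{\rm o}\|\geq\Omega^{-5}$. Take $\zeta^{\rm o}(0)=\rho\,\ell^{\rm o}/\|\ell^{\rm o}\|$. Then $\ell^\top\zeta(0)\geq k^{-2}\Omega^{-6}$. By \eqref{signal} and Lemma \ref{lem_apriori}, $k^{-4}\Omega^{-12}\leq O(\Omega^4)\|\ell^\top\zeta\|_2$, and the claim follows.

(b) Suppose that $\|\ell^{\rm o}\|<\Omega^{-5}$, so that $\|\ell^\eta\|\geq1/2$. Arrange $\ell^\eta$ as an $n_0\times N$ matrix $Z$ with one column for each follower. Put $y_v=Z^\top\mathbf e_v\in\R^N$ and $\bar y=\max_v\|y_v\|$. Then $\bar y\geq1/(2\sqrt{n_0})\geq1/(2\Omega)$.

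Partition the cube $[-\bar y,\bar y]^N$ into $(2Nk^3)^N$ cubes of side $\sigma\bar y/N$, and label each vertex $v$ by the cube that contains $y_v$. By assumption, the two ends of some edge have the same label. Pairing this edge with a vertex at which $\bar y$ is attained, we obtain an index $j$ with
\begin{equation}\label{badpair}
\|Z^\top p_j\|=\bar y,\qquad\|Z^\top q_j\|\leq\sigma\bar y.
\end{equation}
In follower $i$, take $\nu_{j1}(0)=\rho\,(Z^\top p_j)_i/\bar y$, and set all other initial values to zero. By \eqref{filter}, the signal $\phi=(\ell^\eta)^\top\zeta^\eta$ satisfies
\begin{equation}\label{phihat}
(s+1)\hat\phi(s)=\Big(\sigma y_1+\sum_{l=1}^M\psi_l(s)Z^\top q_l\Big)^{\!\top}\hat w(s)
+\frac{\rho\bar y}2\Big(\frac1{s+\beta-\ii\omega_j}+\frac1{s+\beta+\ii\omega_j}\Big).
\end{equation}
We evaluate this at $s=\beta+\ii\omega_j$. The last term has real part at least $\rho\bar y/(4\beta)=\bar y\,\Omega/(4k^2)$.

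Expand the sum over $l$ into the $2M$ fractions from \eqref{psij}. By \eqref{badpair}, the term with pole $-1+\ii\omega_j$ has norm at most $\sigma\bar y$. Each of the others has norm at most $2\bar y/\Omega$. The vector that multiplies $\hat w(s)$ therefore has norm at most $(2\sigma+4M/\Omega)\bar y\leq3\sigma\bar y$. By \eqref{signal}, $\|\hat w(s)\|\leq\sqrt\theta\,\Omega$. Since $k\geq24\sqrt\theta$, the first term on the right of \eqref{phihat} has modulus at most $\bar y\,\Omega/(8k^2)$.

Thus $|(s+1)\hat\phi(s)|\geq\bar y\,\Omega/(8k^2)$. Using \eqref{signal} once more, together with $|s+1|\leq\Omega^2$, we get
\[
\|\phi\|_2\geq\sqrt{2\beta}\,|\hat\phi(s)|\geq\frac{\Omega^{-3}}{16k^2}.
\]
Finally, $\|\ell^\top\zeta-\phi\|_2\leq\Omega^{-5}\|\zeta^{\rm o}\|_2=O(\Omega^{-4})$ by Lemma \ref{lem_apriori}.
\end{proof}

We also need to know that a uniformly small additional input does not help the scalar agent.

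\begin{lem}\label{lem_robust}
There is $\delta>0$, depending only on $\cS$ and $\alpha$, such that no $S\in\cS$ has the following property: for every unit vector $\xi_0\in\R^N$ there exist $\xi,u\in L_2$ with
\[
\dot\xi=\xi+u,\qquad\xi(0)=\xi_0,\qquad\|u\|_2^2\leq2(\theta-\alpha),\qquad\|u-S\xi\|_\infty\leq\delta(1+\|S\|).
\]
\end{lem}
\begin{proof}
Suppose that $S_l\in\cS$ has the property with $\delta_l\to0$, $l=1,2,\dots$. We first show that the $S_l$ are bounded. Choose $\xi_0$ with $\|S_l\xi_0\|=\|S_l\|$. By \eqref{energy}, $\|\dot\xi\|_2^2\leq2\theta$, so $\|\xi(t)-\xi_0\|\leq1/2$ for $t\leq1/(8\theta)$. On this interval, $\|u(t)\|\geq\frac12\|S_l\|-\delta_l(1+\|S_l\|)$. Since $\|u\|_2^2\leq2\theta$, the right side is at most $4\theta$, which proves boundedness.

Pass to a subsequence with $S_l\to S\in\cS$, and fix any unit vector $\xi_0$. The corresponding signals satisfy $\dot\xi_l=(I+S_l)\xi_l+(u_l-S_l\xi_l)$, where the last term tends to zero uniformly. Hence $\xi_l\to\xi:=\exp((I+S)t)\xi_0$ and $u_l\to S\xi$ uniformly on bounded intervals. By \eqref{energy} and Fatou's lemma, $\xi\in L_2$ and $\|S\xi\|_2^2\leq2(\theta-\alpha)$. As $\xi_0$ was arbitrary, $I+S$ is Hurwitz and $\|Y_S\|\leq\theta-\alpha$. This contradicts the definition of $\theta$.
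\end{proof}

\begin{lem}\label{lem_no}
If $\Omega$ is large and $\cH$ is not $(2Nk^3)^N$-colorable, then $\gamma(F)>2(\theta-\alpha)$ for every admissible $F$.
\end{lem}
\begin{proof}
Suppose that $F$ is admissible and $\gamma(F)\leq2(\theta-\alpha)$. The change of coordinates \eqref{coord} is the same for all followers, so the control law reads
\[
u=S\xi+\Lambda z
\]
with $S\in\cS$ and some matrix $\Lambda$. For $\|e(0)\|\leq1$, \eqref{energy} gives $\|\xi\|_2^2\leq\|u\|_2^2\leq2(\theta-\alpha)$. By \eqref{scale}, Lemmas \ref{lem_apriori} and \ref{lem_mask} therefore apply to the closed-loop trajectories.

Let $\ell$ be a unit right singular vector of $\Lambda$ for its largest singular value, so that $\|\Lambda z\|\geq\|\Lambda\|\,|\ell^\top z|$. The initial state that Lemma \ref{lem_mask} provides for $\ell$ corresponds to a unit vector $e(0)$ with $e^\xi(0)=0$ and $e^\eta(0)=0$. Along this trajectory,
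\[
\|\Lambda\|\,\eps^{-1}\Omega^{-17}\leq\|\Lambda z\|_2=\|u-S\xi\|_2\leq\sqrt{2\theta}\,(1+\|S\|).
\]
Now start instead from $e^\xi(0)=\xi_0$, $e^\eta(0)=0$, $e^{\rm o}(0)=0$, where $\xi_0$ is any unit vector. By \eqref{scale}, Lemma \ref{lem_apriori} and the bound on $\|\Lambda\|$ just obtained,
\[
\|u-S\xi\|_\infty\leq\|\Lambda\|\,\eps^{-1/2}O(\Omega^3)\leq O(\eps^{1/2}\Omega^{20})(1+\|S\|)=O(\Omega^{-1})(1+\|S\|).
\]
For large $\Omega$ this contradicts Lemma \ref{lem_robust}.
\end{proof}

\subsection{Graphs That Need Few Colors}\label{sub_yes}
Suppose now that $y\in\{1,\dots,k\}^{n_0}$ is a coloring of $\cH$. After renaming the colors, $y_1=1$. For all $j$ we have $1\leq|q_j^\top y|\leq k$ and $|p_j^\top y|\leq k$. Define
\[
\psi(s)=\sigma+\sum_{j=1}^M(q_j^\top y)\psi_j(s),\qquad\mathcal I_j=\big\{\omega\in\R\ \big|\ \big||\omega|-\omega_j\big|\leq1\big\}.
\]
The transfer function of the filter from $w$ to $y^\top\eta$ is $\psi(s)/(s+1)$. We show that it is minimum phase, and that the free oscillations in $y^\top\eta$ are cheap to cancel.

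\begin{lem}\label{lem_psi}
For large $\Omega$ the following statements hold.
\begin{enumerate}[(a)]
\item $|\psi(s)|\geq\sigma^2/(4k)$ for $\re s\geq0$, and $|\psi(\ii\omega)|\geq1/2$ for $\omega\in\bigcup_j\mathcal I_j$.
\item $\psi(s)=\sigma+o(1)$ uniformly for $|s|\geq\Omega^{21}$.
\item For one copy of \eqref{filter} with $w=0$, the signal $r=\sum_j\big(2(q_j^\top y)f_{j1}+(p_j^\top y)\nu_{j1}\big)$ satisfies $\|\hat r/\psi\|_2\leq2k\Omega\,\|\zeta^{\rm o}(0)\|$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The poles $-1\pm\ii\omega_j$ are at mutual distance at least $\Omega$. Given $s$, let $s_*$ be a nearest pole, and let $j$ be its index. All other poles are at distance at least $\Omega/2$ from $s$, so their total contribution to $\psi(s)$ has modulus at most $4Mk/\Omega=o(1)$. With $a=s-s_*$, we thus have
\[
\psi(s)=\sigma\pm\frac{\ii\,q_j^\top y}{a}+o(1).
\]
Since $\re a\geq1$ and $q_j^\top y$ is real,
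\[
\Big|\sigma\pm\frac{\ii\,q_j^\top y}a\Big|=\frac{|\sigma a\pm\ii\,q_j^\top y|}{|a|}\geq\max\Big\{\frac\sigma{|a|},\ \sigma-\frac k{|a|}\Big\}\geq\frac{\sigma^2}{2k}.
\]
For the last step, use the first entry if $|a|\leq2k/\sigma$ and the second otherwise. If $s=\ii\omega$ with $\omega\in\mathcal I_j$, then $|a|\leq\sqrt2$, and so $|\psi(s)|\geq1/\sqrt2-\sigma-o(1)\geq1/2$.

(b) All poles have modulus at most $\Omega^2$. Hence $|\psi(s)-\sigma|\leq4Mk\,\Omega^{-21}$.

(c) Let $X_{\rm in}$ be the function on the imaginary axis that equals $(p_j^\top y)\hat\nu_{j1}(\ii\omega)$ for $\omega\in\mathcal I_j$, $j=1,\dots,M$, and vanishes elsewhere. The sets $\mathcal I_j$ are disjoint, and $\|\nu_{j1}\|_2\leq\Omega\|\nu_j(0)\|/\sqrt2$. By (a),
\[
\|X_{\rm in}/\psi\|_2\leq\sqrt2\,k\Omega\,\|\zeta^{\rm o}(0)\|.
\]
Next, $|\hat\nu_{j1}(\ii\omega)|\leq\frac12\|\nu_j(0)\|\big(|\omega-\omega_j|^{-1}+|\omega+\omega_j|^{-1}\big)$. The restriction of $\hat\nu_{j1}$ to the complement of $\mathcal I_j$ therefore has norm at most $\|\nu_j(0)\|$. Also $\|f_{j1}\|_2\leq\|f_j(0)\|$. By the triangle inequality and (a),
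\[
\|(\hat r-X_{\rm in})/\psi\|_2\leq\frac{4k}{\sigma^2}\cdot2k\sum_{j=1}^M\big(\|f_j(0)\|+\|\nu_j(0)\|\big)=O(\sqrt M)\,\|\zeta^{\rm o}(0)\|.
\]
Since $\sqrt M\leq\Omega^{1/4}$, the two estimates give (c).
\end{proof}

\begin{lem}\label{lem_yes}
If $\Omega$ is large and $\cH$ is $k$-colorable, then there is $K$ with $\gamma(S_0\otimes K)<2(1+\alpha)$.
\end{lem}
\begin{proof}
For follower $i$ put $h_i=y^\top z_i^\eta/\sigma$, and apply the law
\[
u=\mu S_0(\xi+h),\qquad\text{that is,}\qquad Vu=-(\xi+h).
\]
It has the form $u=(S_0\otimes K)e$. Put
\[
\Psi(s)=\psi(s/\eps)/\sigma,\qquad\Delta(s)=(s-1)(s+\eps)V+(s+\eps+\Psi(s))I.
\]
By \eqref{filter} and \eqref{agent}, the transfer function from $\xi_i$ to $h_i$ is $\Psi(s)/(s+\eps)$. By Lemma \ref{lem_psi}(a), $1/\Psi=O(1)$ on the closed right half-plane.

\emph{Stability.} We claim that
\begin{equation}\label{factor}
E(s):=\frac{\Phi(s)\Delta(s)}{(s+1)\Psi(s)}-I\qquad\text{satisfies}\qquad\sup_{\re s\geq0}\|E(s)\|\leq3C_0\|V\|+o(1).
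\end{equation}
If $|s|\leq\eps^{1/2}$, then $\Delta=\Psi I+o(1)$ and $\Phi/(s+1)=I+o(1)$, so $E=o(1)$. If $|s|\geq\eps^{1/2}$, then $\Psi=1+o(1)$ by Lemma \ref{lem_psi}(b). In this region we use the identity
\[
\Delta(s)-(s+1)(I+sV)=\big((\eps-2)s-\eps\big)V+(\eps+\Psi(s)-1)I.
\]
Its right side has norm at most $|s+1|(3\|V\|+o(1))$. Multiplying by $\Phi/(s+1)$, and then dividing by $\Psi$, proves \eqref{factor}. By \eqref{const1}, $\Delta(s)$ is thus invertible for $\re s\geq0$.

Suppose that $(\xi,z)$ is a closed-loop eigenvector with eigenvalue $s$, where $\re s\geq0$. Since $A_0$ is Hurwitz, $z_i=(sI-\eps A_0)^{-1}b\,\xi_i$, and hence $h=\Psi(s)\xi/(s+\eps)$. Also $u=(s-1)\xi$. The control law now gives $\Delta(s)\xi=0$. So $\xi=0$ and $z=0$, a contradiction. The closed loop is therefore stable.

\emph{Input cost.} Let $\|e(0)\|\leq1$ and $\xi_0=\xi(0)$. By \eqref{coord} and $y_1=1$, we have $h(0)=-\xi_0+\tilde h_0$ with $\|\tilde h_0\|\leq\eps^{1/2}\|y\|/\sigma=o(1)$. Let $r$ stack the signals of Lemma \ref{lem_psi}(c) for the oscillator initial state $\zeta^{\rm o}(0)=\rho\,e^{\rm o}(0)$, and put $\tilde r(s)=\sigma^{-1}\eps^{-1/2}\hat r(s/\eps)$. A change of variable gives
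\begin{equation}\label{noise}
\|\tilde r/\Psi\|_2=\|\hat r/\psi\|_2\leq2k\Omega\rho=2/k.
\end{equation}
The Laplace transforms of the closed-loop signals satisfy
\[
(s-1)\hat\xi=\xi_0+\hat u,\qquad(s+\eps)\hat h=h(0)+\Psi\hat\xi+\tilde r,\qquad V\hat u=-(\hat\xi+\hat h).
\]
Eliminating $\hat\xi$ and $\hat h$, we find $\Delta\hat u=-(1+\eps+\Psi)\xi_0-(s-1)(\tilde h_0+\tilde r)$. In terms of \eqref{factor}, this reads
\begin{equation}\label{uhat}
-(I+E)\hat u=\frac{1+\eps+\Psi}{\Psi}\,\frac{\Phi\xi_0}{s+1}+\frac{s-1}{s+1}\,\frac{\Phi\tilde h_0}\Psi+\frac{s-1}{s+1}\,\frac{\Phi\tilde r}\Psi .
\end{equation}
We estimate the three terms on the imaginary axis, where $|s-1|=|s+1|$. The factor $(1+\eps+\Psi)/\Psi$ equals $2+o(1)$ for $|s|\geq\eps^{1/2}$, and it is $O(1)$ on the remaining interval of length $2\eps^{1/2}$. So the first term has norm at most $2C_1+o(1)$. The second has norm $o(1)$, because $\|\Phi\|_2<\infty$. The third has norm at most $2C_0/k$ by \eqref{noise}. Hence
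\begin{equation}\label{ubound}
\|u\|_2\leq\frac{2C_1+2C_0/k}{1-3C_0\|V\|}+o(1).
\end{equation}
By \eqref{const1}, this proves the lemma for $Q=0$.

\emph{State cost.} We have $\|\xi\|_2^2\leq\|u\|_2^2<2\theta$, so Lemma \ref{lem_apriori} and \eqref{scale} give $\|z\|_2=O(\Omega^{44})$. The inverse of the map \eqref{coord} has norm $O(\Omega^{21})$, and thus $\|e\|_2=O(\Omega^{65})$. For $Q=\Omega^{-131}I$ the state cost is therefore $o(1)$, and \eqref{ubound} again gives the claim.
\end{proof}

\subsection{The Approximation Threshold}
Combining the two preceding subsections gives the following gap theorem.

\begin{thm}\label{thm_gap}
Fix a network, an information structure $\cS$ with $\theta>1$, a Hurwitz matrix $S_0\in\cS$, and $0<\alpha<(\theta-1)/2$. Given rational $A,B,Q,R$ with $(A,B)$ stabilizable, it is strongly NP-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
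\item there is a gain $K$ with $\gamma(S_0\otimes K)<2(1+\alpha)$;
\item every admissible gain $F$ has $\gamma(F)>2(\theta-\alpha)$.
\end{enumerate}
This holds for single-input agents with exactly one eigenvalue in the closed right half-plane and $R=1$. It holds both for $Q=0$ and for $Q$ a positive multiple of the identity.
\end{thm}
\begin{proof}
Fix $\mu$ and $k$ as in \eqref{const1} and \eqref{const2}. Let $\Omega_0$ be an integer such that Lemmas \ref{lem_no} and \ref{lem_yes} hold whenever $\Omega\geq\max\{\Omega_0,M^2\}$. These constants do not depend on $\cH$. Given $\cH$, which we may assume to have an edge, construct the agent with $\Omega=\max\{\Omega_0,M^2\}$.

The entries in \eqref{agent}, in \eqref{coord} and in the inverse of \eqref{coord} are rational numbers of polynomial magnitude whose denominators divide a fixed power of $k\Omega$. Hence $A$, $B$ and $Q$ are computed in polynomial time, and their numerators and denominators are bounded by a polynomial in $n$.

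If $\cH$ is $k$-colorable, then (a) holds by Lemma \ref{lem_yes}. If $\cH$ is not $\big(\binom k{\lfloor k/2\rfloor}-1\big)$-colorable, then (b) holds by \eqref{const2} and Lemma \ref{lem_no}. The result now follows from Theorem \ref{thm_color}.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{thm}\label{thm_main}
Fix a network and an information structure $\cS$.
\begin{enumerate}[(a)]
\item For every $c>\theta(\cS)$ there is a polynomial-time $c$-approximate design, based on one Riccati inequality of size $n$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $c$-approximate design for any $1\leq c<\theta(\cS)$, even for single-input agents.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is in Theorem \ref{thm_upper}. For (b), choose $0<\alpha<(\theta-1)/2$ and a rational $\gamma_0$ with $2c(1+\alpha)<\gamma_0<2(\theta-\alpha)$. Run the design on an instance of Theorem \ref{thm_gap} with $Q>0$. Its output satisfies $\gamma(F)<\gamma_0$ in case (a) of that theorem, and $\gamma(F)>\gamma_0$ in case (b). We can tell which holds in polynomial time, by solving the closed-loop Lyapunov equation and testing a rational matrix for positive definiteness.
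\end{proof}

\begin{cor}\label{cor}
Fix a connected undirected network with $N\geq2$ followers.
\begin{enumerate}[(a)]
\item It is strongly NP-hard to decide whether the suboptimal tracking problem \eqref{decision} has a solution. Unless $\mathrm P=\mathrm{NP}$, the answer to Problem \ref{prob} for the laws \eqref{diffusive} is the number \eqref{kant}.
\item With link-dependent gains, some constant factor $c>1$ is NP-hard to achieve as soon as one follower has $g_i=0$. If all $g_i>0$, every $c>1$ is achievable in polynomial time.
\item For $\cS_d$, some constant factor $c>1$ is NP-hard to achieve if $d$ is smaller than the number of distinct eigenvalues of $\Gamma$. Otherwise every $c>1$ is achievable in polynomial time.
\end{enumerate}
\end{cor}
\begin{proof}
By Lemma \ref{lem_theta} and Theorems \ref{thm_gap} and \ref{thm_main}, it remains to decide when $I\in\cS$. We have $I\notin\cS_1$, since $\lambda_1<\lambda_N$. If $g_i=0$, then row $i$ of every matrix in $\cS_{\rm link}$ sums to zero, while $I\in\cS_{\rm link}$ if all $g_i>0$. Finally, $I\in\cS_d$ if and only if some polynomial of degree at most $d$ equals $1$ at the origin and vanishes on the spectrum of $\Gamma$.
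\end{proof}

\begin{rem}
If one follower has $g_i=1$ and all others have $g_i=0$, then $\lambda_1\leq1/N$ and $\lambda_N\geq2$, so $\theta(\cS_1)\geq N/2$. When the network is part of the input, every constant factor is therefore NP-hard to achieve.

Note also that, with $S_0=-\Gamma$, case (a) of Theorem \ref{thm_gap} is witnessed by a law \eqref{diffusive}, whereas case (b) excludes all laws of a structure $\cS\supseteq\cS_1$. So a factor below $\theta(\cS)$ remains hard for an algorithm that may return any law in $\cS$ and is compared only with the best law \eqref{diffusive}.
\end{rem}

\begin{rem}
The proofs use only that the matrix $\Gamma$ in the cost is positive definite and that $\cS$ contains a Hurwitz matrix. They therefore also cover directed communication graphs in which every follower can be reached from the leader, with any fixed positive definite $\Gamma$ in the cost. They cover the leaderless networks of \cite{JTC20} as well, provided that the cost is maximized over a ball of initial states. Removing the consensus direction replaces $\Gamma$ by the restriction of $L$ to the disagreement subspace. The threshold is then \eqref{kant}, formed with the smallest nonzero and the largest eigenvalue of $L$.
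\end{rem}

\section{Illustrative Example}\label{sec_example}
The smallest network has two followers, one of which sees the leader. With $g_1=1$ and $g_2=0$,
\[
\Gamma=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad\theta(\cS_1)=\frac{(\operatorname{tr}\Gamma)^2}{4\det\Gamma}=\frac94 .
\]
Already here the factor $2.26$ is achievable in polynomial time, and the factor $2.24$ is NP-hard.

Next, consider the network in the simulation of \cite{JTC19}, a cycle of five followers of which one has $g_i=1$. The eigenvalues of $\Gamma$ are approximately
\[
0.1392,\quad1.3820,\quad1.7459,\quad3.6180,\quad4.1149,
\]
so $\theta(\cS_1)\approx7.90$. By Corollary \ref{cor}, the problem on this network stays NP-hard with link-dependent gains, and also for $\cS_d$ with $d\leq4$.

The threshold is a worst case over agents, and the Riccati design can do much better on a given one. The cited simulation uses
\[
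A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad R=1,
\]
and obtains the guaranteed cost $15.1952$ on the unit ball. Solving the Riccati equation with weights $\lambda_5Q$ and $R$ entry by entry gives
\[
P_0\approx\begin{pmatrix}8.695&2.038\\2.038&2.862\end{pmatrix},\qquad\gamma_{\rm c}\geq\|P_0\|\approx9.34 .
\]
For this agent, the design is thus within a factor of about $1.63$ of the optimum.

\section{Conclusion}\label{sec_conclusion}
In this paper, we have determined the approximation threshold of distributed LQ tracking by static linear feedback, for a fixed network and the worst-case cost over a ball. For every information structure, the threshold is the loss that the structure causes for one unstable scalar agent. One Riccati inequality achieves every larger factor, and every smaller factor is strongly NP-hard. For diffusive laws with a common gain, the threshold is $(\lambda_1+\lambda_N)^2/(4\lambda_1\lambda_N)$, so the worst-case ratio of the suboptimality approach cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. Our lower bound needs agents of growing dimension. It does not cover dynamic or time-varying control laws, or costs that are averaged over the initial states.

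\end{document}
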